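# Reweighted proximal subgradient algorithms with spectrum-dependent complexity for nonsmooth composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $f+h$ within a ball of known radius, where $f$ is convex with bounded subgradients and $h$ is a convex quadratic plus a known convex function. The indefinite proximal subgradient-based algorithm (IPSB) of Liu, Han and Xia approaches a neighborhood of the optimal value at the rate $O(1/\sqrt k)$. We give two algorithms that converge to the optimal value itself and exploit the spectrum of the quadratic; their subproblems are assumed to be solved exactly. The first uses the Hessian explicitly. Its number of subgradient calls is given by a water-filling formula and is minimax optimal for every Hessian, up to an absolute constant, even among randomized methods. The second keeps the simple subproblem of IPSB and only multiplies by the Hessian. Over the Hessians obeying given eigenvalue bounds, in sufficiently high dimension, it is optimal among deterministic methods of this kind up to a cubed logarithm.

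**Keywords** Nonsmooth optimization · Composite convex optimization · Dual averaging · Lewis weights · Oracle complexity

## 1 Introduction

We are concerned with the convex program

$$\min_{x\in Q}\{F(x):=f(x)+h(x)\},\qquad h(x)=\tfrac12x^T\Sigma x+\tilde h(x).\tag{1.1}$$

Here $Q\subseteq\mathbb R^n$ is closed and convex, $f$ and $\tilde h$ are proper, closed and convex, and $\Sigma$ is symmetric with eigenvalues $0\le\lambda_1\le\dots\le\lambda_n$. The function $f$ is accessed through subgradients of norm at most $L$. Given a center $x_0$ and $D>0$, put

$$\mathcal F_D=\{x\in Q:\tfrac12\|x-x_0\|^2\le D\},\qquad F_D^*=\min_{\mathcal F_D}F.$$

An *$\epsilon$-solution* is a point $x\in Q$ with $F(x)-F_D^*\le\epsilon$.

Dual averaging [16] and its regularized version [22] find an $\epsilon$-solution in $O(L^2D/\epsilon^2)$ iterations. Liu, Han and Xia [11] added an indefinite proximal term that cancels $\Sigma$ from the subproblem. Their main result [11, Theorem 3.2] for this method, IPSB, is

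$$F(\hat x_k)-F_D^*\le\frac{\lambda_n}2\max_i\|x_i-x_0\|^2+O(1/\sqrt k).\tag{1.2}$$

The first term does not tend to zero.

Several known methods avoid this bias. Accelerated methods [6, 8] linearize the quadratic and take $O(\sqrt{\lambda_nD/\epsilon}+L^2D/\epsilon^2)$ iterations, or $O(\sqrt{\lambda_n/\lambda_1}\log(1/\epsilon)+L^2/(\lambda_1\epsilon))$ if $\lambda_1>0$. Gradient sliding [9] reduces the number of products with $\Sigma$ to the first term of each bound. Cutting-plane methods [10, 20, 21] take $O(n\log(1/\epsilon))$ calls.

Obozov and Gasnikov [18] recently unified the low- and high-dimensional regimes. For an $L$-Lipschitz, $\mu$-strongly convex objective, the optimal order is $1+n\log(1+V/n)$ with $V=\min\{L^2D/\epsilon^2,L^2/(\mu\epsilon)\}$. Related work exploits the shape of the feasible set [3, 12] or constructs dimension-adaptive certificates [7].

The bounds just quoted benefit from curvature only through the smallest eigenvalue. We determine what the rest of the spectrum is worth.

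1. **When $\Sigma$ is available**, our reweighted proximal subgradient-based algorithm (RPSB) takes $O(1+\mathcal C_L(\epsilon))$ iterations, where
$$\mathcal C_L(\epsilon)=\max_{p\ge0,\ \sum p_i\le1}\ \sum_{i=1}^n\log(1+p_ib_i),\qquad b_i=\frac{L^2}{\epsilon\lambda_i+\epsilon^2/D}.\tag{1.3}$$
It needs $D$, but not $L$, $\epsilon$ or values of $f$ (Theorem 3.2). For every $\Sigma$, this order is optimal for randomized methods, already when $\tilde h=0$ and $Q=\mathbb R^n$ (Theorem 5.1).

2. **When only products with $\Sigma$ are available**, suppose that bounds $\mu_j\le\lambda_j\le\bar\lambda$ are known and $\epsilon\le\bar\lambda D$. A variant with the subproblem of IPSB needs, up to a cubed logarithm,
$$\mathcal N(\epsilon)=\min_{j\ge1}\left\{j\sqrt{\frac{\bar\lambda}{\mu_j+\epsilon/D}}+\frac{L^2}{\epsilon(\mu_j+\epsilon/D)}\right\}\tag{1.4}$$
subgradients and products (Theorem 4.1). If $n\ge\mathcal N(\epsilon)/4$, every deterministic method needs at least $\mathcal N(\epsilon)/8-2$ calls on this class (Theorem 5.2). Up to logarithms, the bounds of [6, 8] are the term $j=1$.

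For example, let $\lambda_i=\mu_i=i$ for $i\le n$, $\bar\lambda=n$, $L=D=1$ and $\epsilon=1/n$. All the earlier bounds above are of order at least $n$, whereas $\mathcal N(\epsilon)\asymp n^{2/3}$ and $\mathcal C_L(\epsilon)\asymp n^{1/2}$. Both results therefore give polynomial gains, and avoiding linear systems with $\Sigma$ has a polynomial price.

Several ingredients come from earlier work. Formula (1.3) is the water-filling problem for parallel Gaussian channels [5]. RPSB combines analytic centers [1] with a regularized form of the inscribed-ellipsoid potential [20], whose multipliers are $\ell_1$ Lewis weights [4]. Regularized determinants are used in [10, 18], and our gap function is an accuracy certificate in the sense of [13].

Section 2 describes RPSB and Section 3 analyzes it. Section 4 treats the matrix-free variant, Section 5 proves the lower bounds, and Section 6 concludes.

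### 1.1 Notations and preliminaries

We write $\|x\|_M^2=x^TMx$, and logarithms are natural. We assume that $\mathcal X=\mathcal F_D\cap\operatorname{dom}h$ is nonempty and that an oracle returns some $g(x)\in\partial f(x)$ at every $x\in\mathcal X$. The center $x_0$ need not minimize $h$.

Set $r(x)=\|x-x_0\|^2/(2D)$, so that $0\le r\le1$ on $\mathcal F_D$. In Sections 2, 3 and 5.1, the value $D=\infty$ is allowed when $\Sigma\succ0$, with $1/D=0$.

For $P\succ0$ and $X\succeq0$, the eigenvalues $y_i$ of $PX$ are nonnegative, and they are nondecreasing in both $P$ and $X$. The same is therefore true of $\log\det(I+PX)$ and of the *effective dimension*

$$\operatorname{ed}(PX):=\sum_i\frac{y_i}{1+y_i}\le\log\det(I+PX).$$

**Definition 1.1** (*Capacity*) For a compact set $G\subset\mathbb R^n$, let $\mathcal M(G)=\operatorname{conv}\{gg^T:g\in G\}$ and

$$P_\epsilon=\Big(\epsilon\Sigma+\frac{\epsilon^2}DI\Big)^{-1},\qquad\mathcal C_G(\epsilon)=\max_{X\in\mathcal M(G)}\log\det(I+P_\epsilon X).$$

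If $\|g\|\le L$ on $G$, Hadamard's inequality in an eigenbasis of $\Sigma$ gives $\mathcal C_G\le\mathcal C_L$. For any $b_1\ge b_2\ge\dots\ge0$, extended by zeros, and any $p$ as in (1.3), concavity of the logarithm gives

$$\sum_i\log(1+p_ib_i)\le j\log(1+b_1/j)+b_{j+1},\qquad j\ge1.\tag{1.5}$$

## 2 A reweighted proximal subgradient algorithm

We first explain why IPSB has to be modified, and then describe the new method.

### 2.1 Dual averaging and IPSB

With $s_{k+1}=\sum_{i\le k}g(x_i)$, the IPSB iteration is

$$x_{k+1}=\arg\min_{x\in Q}\Big\{\langle s_{k+1},x\rangle+(k+1)\big(h(x)-\tfrac12\|x-x_0\|_\Sigma^2\big)+\frac{\beta_{k+1}}2\|x-x_0\|^2\Big\}.$$

This is regularized dual averaging for $F-\frac12\|\cdot-x_0\|_\Sigma^2$, so a sharper analysis cannot remove the bias in (1.2).

For instance, take $Q=\mathbb R$, $x_0=0$, $h(x)=x^2/2$ and $f(x)=|x-1|/2$. Then IPSB is dual averaging for $f$ alone. Hence $\hat x_k\to1$ by [16] and $F(\hat x_k)\to1/2$, although $\min F=3/8$.

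We keep the dual averaging form, but revise the weights of all past subgradients at every iteration.

### 2.2 Algorithm RPSB

The method stores query points $z_i\in\mathcal X$ and vectors $g_i$, together with

$$\ell_i(x)=\langle g_i,x-z_i\rangle-h(z_i),\qquad a_i=(g_i,1)\in\mathbb R^{n+1}.$$

It has two scalar parameters $\beta>0$ and $m\ge1$. We call $m/\beta$ the *level*. Put

$$H=\beta\Sigma+\frac mDI,\qquad\bar H=\begin{pmatrix}H&0\\0&0\end{pmatrix}.$$

For positive weights $w$ and a matrix $S\succ0$ of order $n+1$, define

$$\Theta(w,S)=\sum_iw_i\|a_i\|_S+\tfrac12\operatorname{tr}(\bar HS)-\tfrac12\log\det S.$$

**Lemma 2.1** *The function $\Theta(w,\cdot)$ has a unique minimizer $S(w)$. It is the unique positive definite solution of*

$$S^{-1}=\bar H+\sum_i\frac{w_i}{\|a_i\|_S}a_ia_i^T,\tag{2.1}$$

*and the fixed-point iteration for (2.1) converges linearly.*

*Proof* Since $\bar H+\sum a_ia_i^T\succ0$, the first two terms of $\Theta$ are at least $c\sqrt{\operatorname{tr}S}-c'$ with $c>0$. Thus $\Theta\to\infty$ when $\operatorname{tr}S\to\infty$ or $\det S\to0$. A minimizer exists, and (2.1) is its stationarity condition.

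Let $\mathcal T(S)$ be the inverse of the right side of (2.1). If $\kappa^{-1}S\preceq S'\preceq\kappa S$, then $\kappa^{-1/2}\mathcal T(S)\preceq\mathcal T(S')\preceq\kappa^{1/2}\mathcal T(S)$. This contraction, as in [4], gives uniqueness and convergence. □

We call $\sigma_i(w)=w_i\|a_i\|_{S(w)}$ the *Lewis weights* of $w$.

---

**Algorithm 1: RPSB**

**Initialization:** Take $z_0\in\arg\min_{\mathcal F_D}h$ and $g_0=g(z_0)$. If $g_0=0$, return $z_0$, which is optimal. Otherwise define $\epsilon_0$ by $g_0^TP_{\epsilon_0}g_0=1$, and set $m=1$, $\beta=1/\epsilon_0$, $v=(\beta)$, $\hat\alpha=(1)$.

**Output:** $\hat x=\sum_i\hat\alpha_iz_i$, with $\hat\alpha$ padded by zeros.

1. Compute $\pi=\sigma(v)$ and $d=\sum_i\pi_i$.
2. Solve
$$(x,t)=\arg\min_{x\in\mathcal F_D,\ t>\max_i\ell_i(x)}\Big\{\beta(t+h(x))+m\,r(x)-\sum_i\pi_i\log(t-\ell_i(x))\Big\},\tag{2.2}$$
and set $w_i=\pi_i/(t-\ell_i(x))$.
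3. *Null step*, if $t+h(x)\le0$. Query $g=g(x)$, and put $a=(g,1)$, $S=S(w)$ and
$$\eta=\frac1{4\|a\|_S},\qquad\tau_i=-\eta\frac{a_i^TSa}{\|a_i\|_S}.$$
Set $v_i=w_i(1+\tau_i)$, and append the pair $(x,g)$ with weight $\eta$.
4. *Serious step*, if $t+h(x)>0$. If $d\le m$, set $\hat\alpha=w/\beta$; otherwise double $m$. In both cases set $v=2w$ and double $\beta$.
5. Return to step 1.

---

Lemma 3.4 shows that $v>0$ and $\sum v_i=\beta$ throughout. The objective in (2.2) can therefore be written as

$$\sum_i\big[v_i(t-\ell_i(x))-\pi_i\log(t-\ell_i(x))\big]+\sum_iv_i\ell_i(x)+\beta h(x)+m\,r(x).$$

It is closed, coercive and strictly convex, so step 2 is well defined.

**Remark 2.1** The optimality conditions of (2.2) say that $\sum w_i=\beta$ and

$$x=\arg\min_{y\in\mathcal F_D}\Big\{\sum_iw_i\langle g_i,y\rangle+\beta h(y)+m\,r(y)\Big\}.\tag{2.3}$$

Every query is thus a regularized dual averaging point. The level is halved at serious steps with $d\le m$ and is unchanged at all other steps.

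## 3 Convergence analysis

For the current parameters $\beta$ and $m$, introduce the two auxiliary functions

$$\Lambda(w)=\min_{y\in\mathcal F_D}\Big\{\sum_iw_i\ell_i(y)+\beta h(y)+m\,r(y)\Big\},$$

$$\Omega(w)=\min_{S\succ0}\Theta(w,S)-\frac{n+1}2-\frac12\log(\beta^2\det H).$$

Our potential is $\Psi=\Lambda+\Omega$. For positive vectors, write

$$\operatorname{KL}(\pi\|\sigma)=\sum_i\big[\pi_i\log(\pi_i/\sigma_i)-\pi_i+\sigma_i\big]\ge0.$$

The first two lemmas concern $\Omega$, and the next two follow $\Psi$ through one iteration.

**Lemma 3.1** *For positive $v,w$, with $\pi=\sigma(v)$ and $\sigma=\sigma(w)$,*

$$\Omega(w)\ge\Omega(v)+\sum_i\pi_i\log\frac{w_i}{v_i}+\operatorname{KL}(\pi\|\sigma).$$

*Proof* Let $S=S(v)$, $Z=S^{-1/2}S(w)S^{-1/2}$, $K=S^{1/2}\bar HS^{1/2}$ and $u_i=S^{1/2}a_i/\|a_i\|_S$. The $u_i$ are unit vectors, and (2.1) reads $K+\sum\pi_iu_iu_i^T=I$. By definition,

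$$\Omega(w)-\Omega(v)=\operatorname{KL}(\pi\|\sigma)+\sum_i\pi_i\log\frac{\sigma_i}{\pi_i}+\tfrac12\operatorname{tr}K(Z-I)-\tfrac12\log\det Z.$$

Jensen's inequality gives

$$\log\frac{\sigma_i}{\pi_i}=\log\frac{w_i}{v_i}+\tfrac12\log(u_i^TZu_i)\ge\log\frac{w_i}{v_i}+\tfrac12u_i^T(\log Z)u_i.$$

Moreover, $Z-I\succeq\log Z$. After these substitutions, the terms containing the matrix $\log Z$ add up to $\frac12\operatorname{tr}\log Z$, which cancels the last term. □

**Lemma 3.2** *Let $w>0$ with $\sum w_i=\beta$. Put $\epsilon=m/\beta$, $\alpha=w/\beta$ and $X=\sum\alpha_ig_ig_i^T$.*

1. *We have $\Omega(w)\le\frac12\log\det(I+P_\epsilon X)+m/2$. If only one pair is stored, then $\Omega(w)=1/2$.*
2. *The value $\Omega(w)$ does not decrease when $w$ and $\beta$ are doubled and $m$ is kept or doubled.*
3. *For every $\theta>0$, we have $\sum_i\sigma_i(w)\le\theta\beta+1+\operatorname{ed}(\epsilon P_\epsilon X/\theta)$.*

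*Proof* For a nonzero vector $c\ge0$, the Schur complement of the last diagonal entry of $\bar H+\sum c_ia_ia_i^T$ is $H+V_c$, where

$$0\preceq V_c:=\sum c_ig_ig_i^T-\frac{(\sum c_ig_i)(\sum c_ig_i)^T}{\sum c_i}\preceq\sum c_ig_ig_i^T.$$

Note also that $\beta H^{-1}=\epsilon P_\epsilon$ and $\beta^2H^{-1}=mP_\epsilon$.

Substitute $w_i\|a_i\|_S=\min_{s_i>0}\frac12(w_i^2\|a_i\|_S^2/s_i+s_i)$ into $\Theta$, and minimize over $S$ first. With $c_i=\alpha_i^2/s_i$, this yields

$$2\Omega(w)=\min_{s>0}\Big\{\log\det(I+mP_\epsilon V_c)+\log\sum c_i+\sum s_i\Big\}.$$

The choice $s=m\alpha$ proves the inequality in part 1. For a single pair, $V_c=0$ and $\min_s(s-\log s)=1$. In part 2, $\alpha$ is unchanged and $mP_\epsilon$ increases.

For part 3, let $S=S(w)$. The indices with $\|a_i\|_S\le\theta$ contribute at most $\theta\beta$. If other indices exist, put $c_i=w_i/\|a_i\|_S\le w_i/\theta$ on them and $c_i=0$ elsewhere, and let $A=\sum c_ia_ia_i^T$. By (2.1), $S\preceq(\bar H+A)^{-1}$. These indices therefore contribute

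$$\operatorname{tr}(SA)\le n+1-\operatorname{tr}\big((\bar H+A)^{-1}\bar H\big)=1+\operatorname{ed}(H^{-1}V_c).$$

Finally, $V_c\preceq\beta X/\theta$. □

**Lemma 3.3** *If $v>0$ and $\sum v_i=\beta$, then after step 2,*

$$\Lambda(w)=\beta(t+h(x))+m\,r(x)-d,\tag{3.1}$$

$$\Psi(w)\ge\Psi(v)+\operatorname{KL}(\pi\|\sigma(w)).\tag{3.2}$$

*Proof* Identity (3.1) follows from (2.3) and $w_i(t-\ell_i(x))=\pi_i$. Use $x$ as a trial point in $\Lambda(v)$. Since $\sum v_i=\sum w_i$,

$$\Lambda(w)-\Lambda(v)\ge\sum(v_i-w_i)(t-\ell_i(x))=\sum\pi_i\Big(\frac{v_i}{w_i}-1\Big)\ge\sum\pi_i\log\frac{v_i}{w_i}.$$

Adding Lemma 3.1 gives (3.2). □

In the next lemma, a superscript $+$ marks the state at the end of the iteration.

**Lemma 3.4** *Every iteration preserves $v>0$ and $\sum v_i=\beta$. Moreover,*

$$\Psi^+(v^+)\ge\begin{cases}\Psi(v)+1/12&\text{at a null step},\\ \Psi(v)-d-m&\text{at a serious step}.\end{cases}$$

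*Proof* At a serious step the first claim is clear, and (3.1) gives $\Lambda(w)\ge-d$. Since $0\le r\le1$,

$$\Lambda^+(2w)\ge2\Lambda(w)-m\ge\Lambda(w)-d-m.$$

Lemma 3.2(2) and (3.2) finish this case.

Now consider a null step, and put $\sigma=\sigma(w)$. The Cauchy–Schwarz inequality gives $|\tau_i|\le1/4$, so $v^+>0$. By (2.1),

$$\sum w_i\tau_ia_i+\eta a=\eta\bar HSa.$$

The last coordinate of this identity shows that $\sum v_i^+=\beta$. Let $u=\sum w_i\tau_ig_i+\eta g$ denote the first $n$ coordinates. Then

$$\|u\|_{H^{-1}}^2+\sum\sigma_i\tau_i^2=\eta^2a^TS\bar HSa+\eta^2a^TS(S^{-1}-\bar H)Sa=\frac1{16}.\tag{3.3}$$

*Change of $\Lambda$.* At any $y\in\mathcal F_D$, the objective defining $\Lambda(w)$ is at least $\Lambda(w)+\frac12\|y-x\|_H^2$. The new affine function takes the value $-h(x)\ge t$ at $x$. As the weight changes sum to zero,

$$\begin{aligned}\Lambda^+(v^+)&\ge\Lambda(w)+\sum w_i\tau_i(\ell_i(x)-t)-\tfrac12\|u\|_{H^{-1}}^2\\&=\Lambda(w)-\sum\pi_i\tau_i-\tfrac12\|u\|_{H^{-1}}^2.\end{aligned}\tag{3.4}$$

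*Change of $\Omega$.* Let $S^+=S(v^+)$, and let $\kappa\ge1$ be the least number with $(S^+)^{-1}\preceq\kappa^2S^{-1}$. Then $\|\cdot\|_{S^+}\ge\|\cdot\|_S/\kappa$. Equation (2.1) for $S^+$, together with $aa^T\preceq\|a\|_S^2S^{-1}$, gives

$$(S^+)^{-1}\preceq\tfrac54\kappa S^{-1}+\tfrac14\kappa S^{-1}.$$

Hence $\kappa\le3/2$ and $\eta\|a\|_{S^+}\ge1/6$. Separate this term from $\Theta(v^+,S^+)$ and apply Lemma 3.1 to the old pairs:

$$\Omega^+(v^+)\ge\Omega(w)+\sum\sigma_i\log(1+\tau_i)+\tfrac16.\tag{3.5}$$

*Combination.* Maximizing $\pi_i\tau-\sigma_ie^\tau$ over $\tau$ shows that

$$\sum\pi_i\tau_i\le\operatorname{KL}(\pi\|\sigma)+\sum\sigma_i(e^{\tau_i}-1).$$

Also $e^\tau-1-\log(1+\tau)\le\frac43\tau^2$ for $|\tau|\le1/4$, because the left side vanishes to first order at $0$ and has second derivative at most $8/3$ on this interval. Add (3.2), (3.4) and (3.5). The KL terms cancel, and (3.3) gives

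$$\Psi^+(v^+)-\Psi(v)\ge\frac16-\frac43\cdot\frac1{16}=\frac1{12}.\qquad\square$$

For a probability vector $\alpha$, define the gap function

$$\delta(\alpha)=\sup_{y\in\mathcal F_D}\sum_i\alpha_i\big[\langle g_i,z_i-y\rangle+h(z_i)-h(y)\big].$$

Since $r\le1$, every $w>0$ with $\sum w_i=\beta$ satisfies

$$\delta(w/\beta)\le(m-\Lambda(w))/\beta.\tag{3.6}$$

The next theorem does not require the $g_i$ to be subgradients. Section 4 uses this freedom.

**Theorem 3.1** *Run Algorithm 1 with arbitrary oracle answers, where $g_0\ne0$. After $k\ge0$ iterations, let $\epsilon_k$ be the level and $G_k$ the set of vectors received. Then*

$$\delta(\hat\alpha)\le5\epsilon_k\qquad\text{and}\qquad k+1\le2200\,\mathcal C_{G_k}(\epsilon_k).$$

*Proof* **1. The gap.** For $y\in\mathcal F_D$ we have $h(y)-h(z_0)\ge\frac12\|y-z_0\|_\Sigma^2$ and

$$\frac{\|y-z_0\|^2}{2D}\le2r(y)+2r(z_0)\le r(y)+3.$$

In the initial state, therefore,

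$$\Lambda(v)\ge-\tfrac12\beta^2\|g_0\|_{H^{-1}}^2-3=-\tfrac72.$$

Thus initially $\Psi(v)\ge-3$, and $\delta(\hat\alpha)\le\frac92\epsilon_0$ by (3.6). Whenever the level is halved, $\Lambda(w)\ge-d\ge-m$. Then (3.6) bounds the new gap by twice the old level, which is four times the new one.

**2. Effective dimensions.** Let $\epsilon=\epsilon_k$, $m$ and $\beta$ be the final values, and put $\mathcal C=\mathcal C_{G_k}(\epsilon)$. With maxima taken over $X\in\mathcal M(G_k)$, define

$$c(s)=\max\log\det(I+P_\epsilon X/s),\qquad e(s)=\max\operatorname{ed}(P_\epsilon X/s).$$

Both functions are nonincreasing, $e\le c$, and $c(1)=\mathcal C$.

Use the average of the two maximizers at $s$ as a trial point for $c(s/4)$. Since $\log(1+2y)\ge\log(1+y)+\frac y{1+y}\log2$ for $y\ge0$, monotonicity gives

$$c(s/4)\ge c(s)+e(s)\log2.$$

Apply this at $s=2^{i/2}$ for $i\ge4$ and telescope. Bounding the first three terms separately, we obtain

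$$\sum_{i\ge1}e(2^{i/2})\le3\mathcal C+\frac{4\mathcal C}{\log2}\le9\mathcal C.\tag{3.7}$$

**3. Serious steps.** Number the $N_s$ serious steps backwards, so that $i=1$ is the last one. Let $d_i$ and $m_i$ be the values of $d$ and $m$ used in step $i$. At that step the total weight is $2^{-i}\beta$ and the level is some $\epsilon'\ge\epsilon$, so $\epsilon'P_{\epsilon'}\preceq\epsilon P_\epsilon$. Lemma 3.2(3) with $\theta=s\epsilon$ gives

$$d_i\le2^{-i}sm+1+e(s)\qquad\text{for all }s>0.\tag{3.8}$$

If $m>1$, apply (3.8) with $s=1/2$ to the last step that doubled $m$. This gives $m/2<m/4+1+2e(1)$. Hence $m\le4+8\mathcal C$ in all cases.

Write $\epsilon=2^{-J}\epsilon_0$. Then $\mathcal C\ge\log(1+g_0^TP_\epsilon g_0)\ge\log(1+2^J)$, so $\max\{1,J\}\le1.45\,\mathcal C$. Consequently,

$$m\le14\mathcal C,\qquad N_s=J+\log_2m\le J+m/2\le9\mathcal C.$$

Put $B_i=2^{-i/2}m+1+e(2^{i/2})$. This sequence is nonincreasing, and $d_i\le B_i$ by (3.8). Either $m_i=1$, or $m_i=2m_j<2d_j$ for some $j>i$. In both cases $m_i\le2B_i$. By Lemma 3.4 and (3.7), the total loss of potential at serious steps is at most

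$$3\sum_{i=1}^{N_s}B_i\le3\Big(\frac m{\sqrt2-1}+N_s+9\mathcal C\Big)\le156\,\mathcal C.$$

**4. Null steps.** Let $N_0$ be their number, and suppose that $N_0\ge1$. At the last one, (3.1) gives $\Lambda(w)\le m$. By (3.2) and Lemma 3.2(1), the potential at the start of that iteration is at most $\mathcal C/2+3m/2$. Therefore

$$-3+\frac{N_0-1}{12}-156\,\mathcal C\le21.5\,\mathcal C,$$

and $N_0\le1+2184\,\mathcal C$. It follows that $k+1=N_0+N_s+1\le2200\,\mathcal C$. □

We can now state the first main result, which replaces (1.2).

**Theorem 3.2** *Let $\hat x_k$ be the output of Algorithm 1 for problem (1.1) after $k$ iterations. Then, for every $\epsilon>0$,*

$$k+1\ge2200\,\mathcal C_{G_k}(\epsilon)\quad\Longrightarrow\quad F(\hat x_k)-F_D^*\le5\epsilon.$$

*In particular, if $\|g_i\|\le L$ for all $i$, then $O(1+\mathcal C_L(\epsilon))$ iterations and subgradient calls give an $\epsilon$-solution. The implied constant is absolute.*

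*Proof* Convexity gives $F(\hat x_k)-F_D^*\le\delta(\hat\alpha)\le5\epsilon_k$. The function $\mathcal C_{G_k}$ is strictly decreasing, so the hypothesis and Theorem 3.1 imply $\epsilon_k\le\epsilon$. For the last claim, use $\mathcal C_{G_k}(\epsilon/5)\le\mathcal C_L(\epsilon/5)\le25\,\mathcal C_L(\epsilon)$. □

**Corollary 3.1** *If $\|g_i\|\le L$ for all $i$, the same run of Algorithm 1 has the following guarantees, in every dimension.*

1. *Its error is $O(\min\{L\sqrt{D/k},\,L^2/(\lambda_1k)\})$.*
2. *If $j\ge1$, $\lambda_{j+1}>0$ and $D<\infty$, it finds an $\epsilon$-solution within the following number of iterations:*
$$O\Big(1+j\log\Big(1+\frac{L^2D}{j\epsilon^2}\Big)+\frac{L^2}{\lambda_{j+1}\epsilon}\Big).$$
3. *If $\lambda_i\ge\mu i^q$ for all $i$, with $\mu,q>0$, its error is $O_q\big(L^2/(\mu k^{1+q})\big)$.*

*Proof* Part 1 follows from $\mathcal C_L\le b_1$, and part 2 from (1.5).

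For part 3, use $\log(1+pb)\le\nu p+\max\{0,\log(b/\nu)\}$ with $\nu=(L^2/(\mu\epsilon))^{1/(1+q)}$. Since $b_i/\nu\le(\nu/i)^q$,

$$\mathcal C_L(\epsilon)\le\nu+q\sum_{i\le\nu}\log(\nu/i)\le(1+q)\nu.\qquad\square$$

## 4 A matrix-free variant with indefinite proximal subproblems

Algorithm 1 uses $\Sigma$ in both (2.1) and (2.2). We now access $h$ only through products with $\Sigma$ and subproblems of the form

$$\min_{u\in\mathcal F_D}\Big\{\langle s,u\rangle+\tilde h(u)+\frac M2\|u-\bar x\|^2\Big\}.\tag{4.1}$$

Up to an affine term, this objective is $h(u)+\frac12\|u-\bar x\|_{MI-\Sigma}^2$. It is thus the subproblem of IPSB, posed on $\mathcal F_D$.

In this section, $D<\infty$, $\|g(x)\|\le L$ on $\mathcal X$, $\Sigma\preceq\bar\lambda I$ and $0<\epsilon\le\bar\lambda D$. We are also given $j\ge1$ and $\mu\in[0,\bar\lambda]$ such that fewer than $j$ eigenvalues of $\Sigma$ are smaller than $\mu$. Set

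$$\rho=\frac\epsilon D,\qquad\bar\mu=\mu+\rho,\qquad M=j\bar\mu,\qquad\Delta_0=6L\sqrt D+5\bar\lambda D,\qquad\mathcal L=\log\frac{\Delta_0}\epsilon.$$

Note that $\bar\mu\le2\bar\lambda$ and $\mathcal L>1$.

Let $\varphi=f+\frac12\|\cdot\|_\Sigma^2$, and let $\varphi_y$ be its linearization at $y$, with slope $g(y)+\Sigma y$. For $x,y\in\mathcal X$,

$$0\le\varphi(x)-\varphi_y(x)\le2L\|x-y\|+\frac{\bar\lambda}2\|x-y\|^2\le\Delta_0-\bar\lambda D.\tag{4.2}$$

The first lemma computes an inexact proximal point by a standard estimate-sequence argument [15, 17]. As in [19], that point will supply a separating hyperplane. The second lemma is a Chebyshev preconditioner.

**Lemma 4.1** *Given $\bar x\in\mathbb R^n$ and $\Delta\in[\epsilon,\Delta_0]$, one can compute $y,u\in\mathcal X$ such that*

$$F(y)-F(x)\le\frac M2\|x-\bar x\|^2-\frac M2\|x-u\|^2+\frac\Delta4\qquad\forall x\in\mathcal F_D.\tag{4.3}$$

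*This takes $O\big(\mathcal L(1+\sqrt{\bar\lambda/M}+L^2/(M\epsilon))\big)$ subgradients, products and subproblems (4.1).*

*Proof* Let $\psi=\tilde h+\frac M2\|\cdot-\bar x\|^2$, restricted to $\mathcal F_D$, and let

$$\theta=\min\Big\{\frac14,\ \frac12\sqrt{M/\bar\lambda},\ \frac{M\Delta}{32L^2}\Big\}.$$

Start from $\phi_0=\varphi_c+\psi$ for any $c\in\mathcal X$. Write $u_t=\arg\min\phi_t$, set $y_0=u_0$, and iterate

$$\tilde y_t=(1-\theta)y_t+\theta u_t,\quad\phi_{t+1}=(1-\theta)\phi_t+\theta(\varphi_{\tilde y_t}+\psi),\quad y_{t+1}=(1-\theta)y_t+\theta u_{t+1}.$$

Each $\phi_t$ is an $M$-strongly convex minorant of $\varphi+\psi$, and minimizing it is an instance of (4.1).

Put $E_t=(\varphi+\psi)(y_t)-\min\phi_t$ and $s=\|u_{t+1}-u_t\|$. Strong convexity of $\phi_t$ and convexity of $\varphi_{\tilde y_t}+\psi$ give

$$\min\phi_{t+1}\ge(\varphi_{\tilde y_t}+\psi)(y_{t+1})-(1-\theta)E_t+(1-\theta)\frac M2s^2.$$

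Since $\|y_{t+1}-\tilde y_t\|=\theta s$, inequality (4.2) yields

$$E_{t+1}\le(1-\theta)E_t+2L\theta s-\frac M4s^2\le(1-\theta)E_t+\frac{4L^2\theta^2}M.$$

As $E_0\le\Delta_0$, we have $E_t\le\Delta/4$ once $t\ge\theta^{-1}\log(8\Delta_0/\Delta)$. Then (4.3) holds for $(y_t,u_t)$, because $(\varphi+\psi)(x)\ge\min\phi_t+\frac M2\|x-u_t\|^2$. □

**Lemma 4.2** *There is an explicit polynomial $W\succ0$ in $\Sigma$, of degree $O(\mathcal L\sqrt{\bar\lambda/\bar\mu})$, such that*

$$\bar\mu W^{-2}\preceq\Sigma+\rho I,\qquad\|W\|\le33\bar\mu/\rho,$$

*and fewer than $j$ eigenvalues of $W$ exceed $4$.*

*Proof* Let $T_N$ be the Chebyshev polynomial of degree $N=\lceil\sqrt{2\bar\lambda/\bar\mu}\,\log(2\sqrt{\bar\mu/\rho})\rceil$. Put

$$\chi(s)=3+T_N\big(1+(\bar\mu-s)/\bar\lambda\big),\qquad W=\chi(\Sigma+\rho I).$$

The spectrum of $\Sigma+\rho I$ lies in $[\rho,2\bar\lambda]$, and fewer than $j$ of its eigenvalues are below $\bar\mu$. We have $2\le\chi\le4$ on $[\bar\mu,2\bar\lambda]$ and $\chi\ge4$ on $[0,\bar\mu]$.

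Next use $T_N(1+y)\ge\frac12e^{N\sqrt y}$ for $0\le y\le1$ and $T_N(1+y)\le e^{N\sqrt{2y}}$ for $y\ge0$. Together with monotonicity of $T_N$ on $[1,\infty)$, they give $\chi\ge\sqrt{\bar\mu/\rho}$ on $[0,\bar\mu/2]$ and $\chi\le3+4e^2\bar\mu/\rho$ on $[0,\bar\mu]$. In particular, $\chi(s)^2\ge\bar\mu/s$ on $[\rho,2\bar\lambda]$. □

---

**Algorithm 2: Matrix-free RPSB**

**Initialization:** Take any $y\in\mathcal X$. Let $c$ minimize $\varphi_y+\tilde h+\frac{\bar\lambda}2\|\cdot-x_0\|^2$ over $\mathcal F_D$, and set $\Delta=\Delta_0$.

1. If $\Delta\le\epsilon$, return $c$.
2. Run Algorithm 1 on an auxiliary problem with zero regularizer (and zero Hessian), feasible set $\mathbb R^n$, center $0$ and radius parameter $D'=5\Delta/\bar\mu$. Stop it when its level is at most $\gamma/5$, where $\gamma=\sqrt{\Delta/(2M)}$. Answer each query $z_i$ as follows.
   - Apply Lemma 4.1 at $\bar x_i=c+Wz_i$, obtaining $y_i$ and $u_i$. Put $s_i=\|\bar x_i-u_i\|$.
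   - If $s_i=0$, set $c=y_i$ and go to step 4. Otherwise return $g_i=W(\bar x_i-u_i)/s_i$.
3. Replace $c$ by the convex combination of the $y_i$ with weights proportional to $\hat\alpha_i/s_i$.
4. Halve $\Delta$ and return to step 1.

---

The internal computations of Algorithm 1 in step 2 involve neither $\Sigma$ nor $\tilde h$.

**Theorem 4.1** *Under the assumptions of this section, Algorithm 2 returns an $\epsilon$-solution. The numbers of subgradients, products with $\Sigma$, subproblems (4.1) and iterations of Algorithm 1 are all*

$$O\left(\mathcal L^3\Big(j\sqrt{\bar\lambda/\bar\mu}+\frac{L^2}{\bar\mu\epsilon}\Big)\right),$$

*with an absolute constant. Choosing the best pair $(j,\mu_j)$ in (1.4) gives $O(\mathcal L^3\mathcal N(\epsilon))$.*

*Proof* Let $x^*$ minimize $F$ on $\mathcal F_D$. We show by induction that $F(c)-F_D^*\le\Delta$. Initially this follows from (4.2).

Suppose that it holds at the start of a stage. Then $\|c-x^*\|_\Sigma^2\le2\Delta$ and $\rho\|c-x^*\|^2\le8\epsilon\le8\Delta$. By Lemma 4.2, the point $z^*=W^{-1}(x^*-c)$ satisfies $\frac12\|z^*\|^2\le D'$.

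Inequality (4.3) at $x^*$ reads

$$F(y_i)-F_D^*\le M\langle\bar x_i-u_i,\bar x_i-x^*\rangle-\frac M2s_i^2+\frac\Delta4.$$

This settles the case $s_i=0$. Otherwise, use $\frac M2s_i^2+\frac\Delta4\ge Ms_i\gamma$ to get

$$\frac{F(y_i)-F_D^*-\Delta/2}{Ms_i}\le\langle g_i,z_i-z^*\rangle-\gamma.$$

By Theorem 3.1, the $\hat\alpha$-average of the right side is at most $\delta(\hat\alpha)-\gamma\le0$. Convexity shows that the new point $c$ has error at most $\Delta/2$.

It remains to count operations. Every $g_i$ is $W$ times a unit vector, and $25D'/\gamma^2=250j$. By Hadamard's inequality, (1.5) and Lemma 4.2, the capacity of the auxiliary problem at level $\gamma/5$ is at most

$$j\log(1+250\|W\|^2)+4000j=O(j\mathcal L).$$

By Theorem 3.1, a stage has $O(j\mathcal L)$ iterations. Each query needs two applications of $W$ and one use of Lemma 4.1. Since $M=j\bar\mu$ and $\bar\mu\le2\bar\lambda$, these cost

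$$O\Big(\mathcal L\Big(\sqrt{\bar\lambda/\bar\mu}+\frac{L^2}{j\bar\mu\epsilon}\Big)\Big).$$

There are $O(\mathcal L)$ stages. □

## 5 Lower complexity bounds

In this section $x_0=0$. A method may query anywhere in $\mathbb R^n$, receives values of $f$ as well as subgradients, and may compute freely between calls.

### 5.1 Methods that know the Hessian

We adapt the nested intervals of [14] and the string-guessing argument of [2], giving each eigendirection its own depth.

**Theorem 5.1** *Fix $\Sigma$, $L$, $D$ and $\epsilon$, and let $Q=\mathbb R^n$ and $\tilde h=0$. Suppose that a randomized method makes at most $k$ calls and finds an $\epsilon$-solution with probability at least $1/2$, for every $L$-Lipschitz convex $f$ and every subgradient oracle. Then $k+1\ge\mathcal C_L(\epsilon)/1400$.*

*Proof* Work in an eigenbasis of $\Sigma$. Choose integers $J_i\ge0$ that maximize $T=\sum J_i$ subject to

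$$\sum_{i:J_i\ge1}256^{J_i}/b_i\le1.\tag{5.1}$$

**1. The instances.** For $1\le j\le J_i$, draw independent uniform signs $\xi_{ij}$, and put

$$\theta_j=2^{1-j}L,\quad\gamma_{ij}=3\epsilon\,16^{J_i-j},\quad\rho_{ij}=\frac{4\gamma_{ij}}{3\theta_j},\quad c_{i1}=0,\quad c_{i,j+1}=c_{ij}-\xi_{ij}\rho_{ij}.$$

Let $f$ be the maximum of $0$ and the affine pieces

$$\phi_{ij}(x)=\gamma_{ij}+\theta_j\xi_{ij}(x_i-c_{ij}).$$

The oracle returns the gradient of the first maximal piece, in lexicographic order with the zero piece last.

Define $x^\circ$ by $x_i^\circ=c_{i,J_i+1}$. Since $\rho_{i,j+1}=\rho_{ij}/8$, we have $\xi_{ij}(x_i^\circ-c_{ij})\le-\frac67\rho_{ij}$, so $f(x^\circ)=0$. Also $|x_i^\circ|\le16^{J_i}\epsilon/L$, and $x_i^\circ=0$ when $J_i=0$. By (5.1),

$$\sum_i(\lambda_i/\epsilon+1/D)(x_i^\circ)^2\le1.$$

Thus $F_D^*\le\epsilon/2$, and every $\epsilon$-solution has $f<3\epsilon$.

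**2. Information per call.** Put $V_{ij}(x)=\gamma_{ij}+\theta_j|x_i-c_{ij}|$. This function depends only on the signs preceding $\xi_{ij}$ in coordinate $i$. It satisfies $V_{ij}\ge\max\{\phi_{ij},3\epsilon\}$, and $V_{i,j+1}<V_{ij}$ because $\frac1{16}+\frac23<1$.

We simulate the oracle while revealing the signs of each coordinate in order. At a query $x$, list the zero piece and the revealed pieces with their true values. Also list the first unrevealed piece of each coordinate, with the value $V_{ij}(x)$. Select the first entry of largest value.

- If the entry is known, it is the first maximal piece of $f$, and we answer the query.
- Otherwise we reveal its sign and repeat.

Given the past, each new sign is uniform. With probability at least $1/2$ it makes $\phi_{ij}(x)=V_{ij}(x)$. In that case the same entry is selected again and the query ends. Each query therefore reveals at most two signs in expectation.

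Treat the output as one more query. If a sign remains hidden afterwards, then $f\ge3\epsilon$ at the output. Success thus requires all $T$ signs to be revealed, and Markov's inequality gives $T\le4(k+1)$.

**3. Comparison with the capacity.** Let $p$ attain the maximum in (1.3), and put $y_i=p_ib_i$. On the indices with $y_i\ge256$, the depths $\lfloor\log_{256}y_i\rfloor$ satisfy (5.1). These indices therefore contribute at most $12T$ to $\mathcal C_L(\epsilon)$.

On the remaining indices, $\zeta_i=y_i/256$ is feasible for the linear program

$$\max\Big\{\sum\zeta_i:\ 0\le\zeta_i\le1,\ \sum256\zeta_i/b_i\le1\Big\}.$$

An optimal vertex has at most one fractional coordinate, so the optimal value is at most $T+1$. These indices contribute at most $\sum y_i\le256(T+1)$. Altogether,

$$\mathcal C_L(\epsilon)\le268T+256\le1400(k+1).\qquad\square$$

### 5.2 Matrix-free methods

Now a call at $x$ returns $f(x)$, a subgradient and $\Sigma x$. The method knows $Q$ and $\tilde h$, but not $\Sigma$. We place the two classical hard functions of [14, 15] on a common chain of directions, along which the quadratic is nearly flat.

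**Theorem 5.2** *Let $0\le\mu_1\le\mu_2\le\dots\le\bar\lambda$, $D<\infty$, $0<\epsilon\le\bar\lambda D$ and $n\ge\mathcal N(\epsilon)/4$. Suppose that a deterministic method finds an $\epsilon$-solution in $k$ calls for every problem (1.1) in which $f$ is $L$-Lipschitz and $\mu_j\le\lambda_j\le\bar\lambda$ for $j\le n$. Then $k+2>\mathcal N(\epsilon)/8$.*

*Proof* Put $T=k+2$, and suppose that $\mathcal N(\epsilon)\ge8T$. Then $n\ge2T$. For each $j$, one of the two terms in (1.4) is at least $4T$. Hence

$$\mu_j+\frac\epsilon D\le\max\Big\{\nu,\frac{\bar\lambda(j-1)^2}{T^2}\Big\},\qquad\nu:=\max\Big\{\frac{\bar\lambda}{16T^2},\frac{L^2}{4\epsilon T}\Big\}.\tag{5.2}$$

In particular, $\epsilon\le\nu D$. Let $\bar\nu=\min\{\nu,\bar\lambda\}$.

For orthonormal vectors $e_1,\dots,e_T$, let $x^\perp$ be the component of $x$ orthogonal to their span. Define $\Sigma$ by

$$\|x\|_\Sigma^2=\bar\nu\sum_{i=1}^T\langle e_i,x\rangle^2+\frac{\bar\lambda-\bar\nu}4\sum_{i=1}^{T-1}\langle e_i-e_{i+1},x\rangle^2+\bar\lambda\|x^\perp\|^2.$$

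The spectrum of the path Laplacian gives, for $j\le T$,

$$\bar\lambda\ge\lambda_j=\bar\nu+(\bar\lambda-\bar\nu)\sin^2\frac{\pi(j-1)}{2T}\ge\max\Big\{\bar\nu,\frac{\bar\lambda(j-1)^2}{T^2}\Big\}\ge\mu_j.$$

The other eigenvalues equal $\bar\lambda$, so $\Sigma$ is admissible. We take $\tilde h=0$ and either $f=0$ or $f(x)=L\max_i\langle e_i,x\rangle$. In the latter case the oracle uses the first maximal index.

Fix $e_1$ in advance. After the $t$-th query, choose $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to the first $t$ queries. The answer to query $t$ then depends only on $e_1,\dots,e_{t+1}$, so the construction is consistent. Counting the output $\hat x$ as query $k+1$, we obtain $\langle e_T,\hat x\rangle=0$.

*Case $\nu=L^2/(4\epsilon T)$.* Take $Q=\mathbb R^n$ and $f=L\max_i\langle e_i,\cdot\rangle$, so that $F(\hat x)\ge0$. The point $x^\circ=-(2\epsilon/L)\sum e_i$ satisfies $\frac12\|x^\circ\|^2=\epsilon/(2\nu)\le D$ and $F(x^\circ)\le-3\epsilon/2$.

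*Case $\nu=\bar\lambda/(16T^2)$.* Take $f=0$, $s=\sqrt{2D/T}$ and $Q=\{x:\langle e_1,x\rangle=s\}$. The point $x^\circ=s\sum e_i$ lies in $\mathcal F_D$, and $F(x^\circ)=\nu D$. If $\hat x\in Q$, the Cauchy–Schwarz inequality gives

$$F(\hat x)\ge\frac{(\bar\lambda-\nu)s^2}{8T}\ge3\nu D\ge F(x^\circ)+2\epsilon.$$

In neither case is $\hat x$ an $\epsilon$-solution, which is a contradiction. □

## 6 Conclusions

For problem (1.1), convergence to a neighborhood at the rate $O(1/\sqrt k)$ can be replaced by exact convergence at a rate governed by the whole spectrum of $\Sigma$. With access to $\Sigma$, one plus the minimax number of subgradient calls is of order $1+\mathcal C_L(\epsilon)$, for deterministic and randomized methods alike. With products only, known eigenvalue bounds and sufficiently high dimension, the deterministic complexity is $\mathcal N(\epsilon)$ up to a factor $O(\mathcal L^3)$ and an additive constant.

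These are oracle complexity results. The constants are large, and we report no numerical experiments. Both algorithms store past subgradients and assume exact solutions of their subproblems, including (2.1) and (2.2). It remains open whether the factor $\mathcal L^3$ can be removed and whether Theorem 5.2 extends to randomized methods.

## References

1. Atkinson, D.S., Vaidya, P.M.: A cutting plane algorithm for convex programming that uses analytic centers. Math. Program. **69**, 1–43 (1995)
2. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory **63**, 4709–4724 (2017)
3. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
4. Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. In: Proc. STOC (2015)
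5. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
6. Ghadimi, S., Lan, G.: Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM J. Optim. **23**, 2061–2089 (2013)
7. Gladin, E.: Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026)
8. Lan, G.: An optimal method for stochastic composite optimization. Math. Program. **133**, 365–397 (2012)
9. Lan, G.: Gradient sliding for composite optimization. Math. Program. **159**, 201–235 (2016)
10. Lee, Y.T., Sidford, A., Wong, S.C.: A faster cutting plane method and its implications for combinatorial and convex optimization. In: Proc. FOCS, pp. 1049–1065 (2015)
11. Liu, R., Han, D., Xia, Y.: An indefinite proximal subgradient-based algorithm for nonsmooth composite optimization. J. Glob. Optim. **87**, 533–550 (2023)
12. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
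13. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
14. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
15. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
16. Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. **120**, 221–259 (2009)
17. Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)
18. Obozov, M., Gasnikov, A.: Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)
19. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
20. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37**, 226–230 (1988)
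21. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
22. Xiao, L.: Dual averaging methods for regularized stochastic learning and online optimization. J. Mach. Learn. Res. **11**, 2543–2596 (2010)
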